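**TECHNICAL REPORT**

Claude

*Autonomous unpublished manuscript*

# A constant-factor approximation for single machine family scheduling with generalized due-dates, controllable processing times and sequence-independent setup costs

**Abstract.** Single machine family scheduling with weighted tardiness, linear compression costs and setup costs is studied when the number of job classes is part of the input. Setups take no time, and their cost depends only on the class being started. Under the generalized due-date model, a randomized algorithm with expected polynomial running time returns a schedule whose cost is within an absolute constant factor of the optimum. The algorithm also gives a closed-loop strategy with a constant-factor guarantee in every system state. The processing time bounds may differ among the jobs of a class, and in this generality the problem is shown to be APX-hard. If, in addition, the due-dates of a class need not follow its processing order, then a ratio logarithmic in the input length is achievable, and improving it by more than a constant factor is NP-hard.

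## 1 Introduction

In [1, 10, 11], single machine family scheduling is treated as a control problem. The class and the processing time of the next job are functions of the system state, so that a decision is available after any perturbation of the machine. The lemmas in [10] describe the piece-wise linear costs-to-go from which these functions are obtained. With $K$ classes, however, the dynamic programming recursion visits at least $2^K$ discrete states. Moreover, with one job per class the model contains total weighted tardiness, which is strongly NP-hard [15]. It is therefore natural to ask whether provably good decisions can be computed in polynomial time when the classes are many.

This report answers the question for sequence-independent setup costs and zero setup times.

- Under the generalized due-date model, a constant approximation ratio is achievable in expected polynomial time, from any state (theorem 1 and corollary 1). The constant does not depend on the number of classes, on the number of jobs, or on the data. It is very large, so the result concerns approximability rather than practical computation.
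- With job-dependent processing times, which theorem 1 allows, there is no polynomial approximation scheme unless P = NP (theorem 2).
- The generalized due-date model is what makes a constant possible. If the due-dates of a class may be unordered, and processing times are job-dependent, then the ratio becomes logarithmic (theorem 3).

Some restriction on setups is unavoidable. With setup times and job-dependent processing times, it is NP-complete to decide whether zero tardiness is attainable [6]. With arbitrary sequence-dependent setup costs, attaining zero cost contains the Hamiltonian path problem. In both cases no finite ratio is possible unless P = NP.

The closest earlier guarantees concern two special cases. For one job per class and fixed processing times, constant ratios are given in [5, 9]. The offline reordering buffer problem is, after reversing time, a special case with unit jobs and strict deadlines. For it, [3] gives a constant ratio with equal setup costs, and [14] gives a triply logarithmic ratio with class-dependent costs. None of these works combines tardiness with a prescribed order inside each class. No earlier constant ratio appears to be known for that combination, even without setups and compression.

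The proof builds on three existing ideas. Knapsack-cover inequalities are due to [7], and were applied to the two special cases in [5, 14]. Replacing a capacity function of slope $0$ or $\pm1$ by the region below its graph is due to [4]. Quasi-uniform sampling is due to [18] and was developed in [8]. The main new step is lemma 4, which splits a plan for a whole class into local changes that can be bought separately. Lemma 5 adapts quasi-uniform sampling so that it counts distinct classes.

Section 2 contains the definitions, and section 3 five lemmas with their proofs. Section 4 illustrates lemma 4 numerically. The algorithm and the control strategy are in section 5, and the limits of approximability are in section 6.

## 2 Definitions

**Definition 1.** There are $K$ classes. Class $k$ has $N_k\ge1$ jobs, which are available at time $0$ and are executed without preemption in the order $1,\dots,N_k$. Its $j$-th job has due-date $d_{k,j}$, unitary tardiness cost $\alpha_{k,j}$, and a processing time $\tau_{k,j}$ to be chosen in $[l_{k,j},u_{k,j}]$. A *batch* is a maximal run of jobs of one class. A schedule with completion times $C_{k,j}$ and with $m_k$ batches of class $k$ costs

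$$\sum_{k,j}\alpha_{k,j}(C_{k,j}-d_{k,j})^+ +\sum_{k,j}\beta_k(u_{k,j}-\tau_{k,j})+\sum_k s_km_k ,$$

where $a^+=\max\{a,0\}$. All data are nonnegative integers written in binary, and $1\le l_{k,j}\le u_{k,j}$. The minimum cost is denoted by OPT. The instance is *ordered* if $d_{k,1}\le\dots\le d_{k,N_k}$ for every $k$.

The generalized due-date model of [10] gives ordered instances in which $l_{k,j}$ and $u_{k,j}$ do not depend on $j$. In that model the very first job needs no setup; this is handled in corollary 1.

Idle time is useless, so all jobs end by $H=\sum_{k,j}u_{k,j}$. It can be assumed that $\beta_k\ge1$: if $\beta_k=0$, set $u_{k,j}=l_{k,j}$ and $\beta_k=1$.

Some optimal schedule has integer completion times. To see this, replace every completion time $C$ by $\lfloor C+\xi\rfloor$, using a single $\xi$ uniformly distributed in $[0,1)$. The processing time bounds remain satisfied, and the expected cost does not change.

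Whenever one class is considered, the index $k$ is dropped and $n=N_k$. For an integer $Z\ge0$, let

$$R_j=\sum_{i\le j}(u_i-l_i),\qquad W_j(Z)=\sum_{i\le j}u_i-\min\{Z,R_j\}.$$

Thus $W_j(Z)$ is the length of the first $j$ jobs when a compression budget $Z$ is spent on the earliest jobs first. It is increasing in $j$ and nonincreasing in $Z$.

**Definition 2.** Let $\mathbb T=\{0,\dots,H-1\}$. A *profile* is a nondecreasing function $x:\mathbb T\to\{0,1,2,\dots\}\cup\{\infty\}$. A *piece* of $x$ is an interval of $\mathbb T$ on which $x(t)$ is constant or $x(t)-t$ is constant. The least number of pieces which partition $\mathbb T$ is denoted by $|x|$. A profile is *regular* if $x(0)=0$ and all its increments are $0$ or $1$.

The value $x(t)$ represents the machine time granted to the class up to $t$. Profiles are stored as lists of pieces.

**Definition 3.** A *plan* is a pair $(x,Z)$ consisting of a profile and an integer $Z\ge0$. It is regular if $x$ is. Its *late set* and its *cost* are

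$$L(x,Z)=\{(j,t):t\in\mathbb T,\ d_j\le t,\ x(t)<W_j(Z)\},\qquad c(x,Z)=s|x|+\beta Z+\alpha\big(L(x,Z)\big),$$

where $\alpha(S)=\sum_{(j,t)\in S}\alpha_j$. The *combination* of finitely many plans $(x_r,Z_r)$ is $(\min_r x_r,\max_r Z_r)$.

The late set of a combination is contained in the union of the late sets of its members.

**Definition 4.** Fix a regular plan $(x^0,Z^0)$, and let

$$L^0=L(x^0,Z^0),\qquad \eta=\lfloor s/\beta\rfloor,\qquad Z^1=Z^0+\eta .$$

A *patch* consists of an interval $I\subseteq\mathbb T$, an integer affine function $g$ on $I$ with slope $-1$, $0$ or $1$, and a plan $(z,Z')$ such that $Z'\ge Z^1$ and $z\le x^0-g$ on $I$. Outside $I$, $g$ is set to $0$. The *price* of the patch is

$$\pi=s|z|+\beta(Z'-Z^1)+\alpha\big(L(z,Z')\setminus L^0\big).$$

A patch therefore frees at least $g(t)$ units of machine time up to $t$.

## 3 Lemmas

Throughout, $\theta=1/72$. Only lemma 4 requires ordered due-dates.

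**Lemma 1.** For each class $k$, let $\mathcal F_k$ be a nonempty finite family of plans with combination $(\bar x_k,\bar Z_k)$. Suppose that

$$\sum_k\bar x_k(t)\le t\qquad\text{for all }t\in\mathbb T.\tag{1}$$

Then a schedule can be found in polynomial time whose cost is at most

$$\sum_k\Big[s_k\Big(1+\sum_{(z,Z)\in\mathcal F_k}|z|\Big)+\beta_k\bar Z_k+\alpha\big(L(\bar x_k,\bar Z_k)\big)\Big].$$

*Proof.* Consider one class, and write $W_j=W_j(\bar Z)$. Give job $j$ the processing time $\tau_j=W_j-W_{j-1}$, which lies in $[l_j,u_j]$. Let its *target* $\bar C_j$ be the first $t\in\mathbb T$ with $\bar x(t)\ge W_j$, or $H$ if there is none. Then

$$\sum_j\alpha_j(\bar C_j-d_j)^+=\alpha\big(L(\bar x,\bar Z)\big).$$

By (1) and the definition of $H$, the jobs of all classes with target at most $t$ have total length at most $t$.

Call a finite value $w$ a *stall* if $\bar x(t)=\bar x(t+1)=w$ for some $t$. A member $z$ which attains the minimum at $t+1$ also has $z(t)=z(t+1)=w$. Hence $w$ is the last value of the piece of $z$ containing $t$, and there are at most $\sum|z|$ stalls.

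Split the class between jobs $j$ and $j+1$ whenever a stall lies in $[W_j,W_{j+1})$. This gives at most $1+\sum|z|$ groups. If $j$ and $j+1$ are in the same group, then $\bar x$ increases at every step while it is in $[W_j,W_{j+1})$. It follows that

$$\bar C_{j+1}\le\bar C_j+\tau_{j+1}.\tag{2}$$

Execute the groups of all classes in nondecreasing order of the target of their last job, breaking ties consistently with the order in each class. When a group with last target $t$ ends, only jobs with target at most $t$ have been executed. Its last job thus meets its target, and by (2) so do its other jobs. ∎

**Lemma 2.** Let $(x,Z)$ be a random regular plan with explicitly given finite support. A regular plan $(x^0,Z^0)$, called its *base*, can be computed in polynomial time such that

$$\Pr[x(t)<x^0(t)]<\theta\ \ \text{for all }t,\qquad \Pr[Z>Z^0]\le\frac\theta4,\qquad c(x^0,Z^0)\le\frac6\theta\,\mathbb E\,c(x,Z).$$

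*Proof.* Let $Z^0=\lfloor4\,\mathbb E[Z]/\theta\rfloor$. Markov's inequality gives the second claim.

Let $q^-(t)$ and $q^+(t)$ be the least $w$ for which $\Pr[x(t)\le w]$ is at least $\theta/2$ and at least $\theta$, respectively. Both are regular profiles, and $q^-\le q^+$. Construct $x^0$ from left to right, starting with $x^0(0)=0$ and increment $1$. Keep the current increment whenever the next value stays between $q^-$ and $q^+$. Otherwise switch to the other increment, which is then admissible. The first claim follows from $x^0\le q^+$.

Call a *rest* a maximal interval $[t_1,t_2]$, with $t_1<t_2<H-1$, on which $x^0$ has a constant value $w$. The switching rule gives $q^+(t_1+1)=w$ and $q^-(t_2+1)>w$. With probability greater than $\theta/2$, therefore, $x$ rises from $w$ to $w+1$ in a step that starts at some $t\in[t_1+1,t_2]$. At that step,

$$t-x(t)\in(t_1-w,\ t_2-w].$$

These ranges are disjoint for different rests, because $t-x^0(t)$ is nondecreasing.

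At a rising step, $t-x(t)$ equals its value at the last point of the piece containing $t$. It thus takes at most $|x|$ values over all rising steps. The number $r$ of rests consequently satisfies $r\theta/2\le\mathbb E|x|$, and

$$|x^0|\le2r+2\le(6/\theta)\,\mathbb E|x|.$$

For each $t$, the event $\{x(t)\le x^0(t),\ Z\le Z^0\}$ has probability at least $\theta/4$. Hence each pair in $L(x^0,Z^0)$ belongs to $L(x,Z)$ with probability at least $\theta/4$. Together with the bounds on $|x^0|$ and $Z^0$, this proves the third claim.

The quantiles $q^\pm$ have polynomially many pieces, and $x^0$ is computed one piece at a time. ∎

**Lemma 3.** In polynomial time one can compute an integer $B\le3\,\mathrm{OPT}$ and, for each class, a random regular plan $(x_k,Z_k)$ with support of polynomial size, with the following properties. First, $\sum_k\mathbb E\,c(x_k,Z_k)\le B$. Second, if $x_k^0$ are the profiles of the bases and $\Delta(t)=\sum_kx_k^0(t)-t$, then

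$$\sum_k\mathbb E\min\big\{\Delta(t),\,(x_k^0(t)-x_k(t))^+\big\}\ge\Delta(t)\qquad\text{whenever }\Delta(t)>0.\tag{3}$$

*Proof.* Let $\mathcal Z$ consist of $0$ and the powers of two from $1$ to $2H$. For one class and $Z\in\mathcal Z$, let $Y_Z$ be the set of nonnegative numbers of the form $d_j-W_j(Z)+\sigma$ with $\sigma\in\mathcal Z$.

A *scenario* is a choice of $Z\in\mathcal Z$ and of $y_1\le\dots\le y_n$ in $Y_Z$. It describes the regular profile $x$ which serves job $j$ during $[W_{j-1}(Z)+y_j,\ W_j(Z)+y_j]$. If the $y_j$ take $m$ distinct values, then $|x|\le2m+1\le3m$. Thus $c(x,Z)$ is at most the *charge*

$$3sm+\beta Z+\sum_j\alpha_j\,(W_j(Z)+y_j-d_j)^+ .$$

Scenarios are the source–sink paths of an acyclic network with nodes $(Z,j,y)$, and the charge is additive along the arcs. The arc entering $(Z,j,y)$ determines $x$ between the completions of jobs $j-1$ and $j$. The arc entering the sink determines $x$ afterwards. A unit flow decomposes into polynomially many scenarios, and the expectation of any function of $x(t)$ is linear in the flow.

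For an integer $B$, consider the polytope of unit flows, one per class, whose total charge is at most $B$ and which satisfy

$$\sum_k\mathbb E\min\{\Delta,(v_k-x_k(t))^+\}\ge\Delta\tag{4}$$

for all $t\in\mathbb T$ and all integers $0\le v_k\le H$ with $\Delta=\sum_kv_k-t>0$.

This polytope is nonempty if $B\ge3\,\mathrm{OPT}$. Take an optimal schedule with integer times, and consider one class. Let $x^*(t)$ be the machine time it has received by $t$. Round its total compression up to $Z\in\mathcal Z$, which at most doubles it. The function $x^*$ first reaches $W_j(Z)$ at a time $W_j(Z)+y_j^*$ which is no later than the completion of job $j$. The numbers $y_j^*$ are nondecreasing and take at most one value per batch.

Round each $y_j^*$ up to the nearest element of $Y_Z$. This preserves their order, does not increase the number of distinct values, and at most doubles each tardiness. The resulting scenario has $x\le x^*$, and its charge is at most three times the cost of the class. The scenarios of all classes satisfy $\sum_kx_k(t)\le t$. Hence $\sum_k(v_k-x_k(t))^+\ge\Delta$, which implies (4).

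As in [7], run the ellipsoid method [12] with a partial separation routine. Given flows which respect the budget, decompose them, compute the bases, and test (3). If the test succeeds, stop. Otherwise return the violated inequality (4) with $v_k=x_k^0(t)$. The test is polynomial, because both sides of (3) are piece-wise affine in $t$ with polynomially many breakpoints.

In polynomial time, the method either stops successfully or proves that the polytope is empty. Bisection on $B$ now gives a successful value $B\le3\,\mathrm{OPT}$. ∎

**Lemma 4.** Let $(x^0,Z^0)$ and $(x,Z)$ be regular plans for a class with ordered due-dates. A set of patches for $(x^0,Z^0)$, indexed by $o$, can be computed in polynomial time such that:

- **(a)** $(x^0(t)-x(t))^+\le4\sum_og_o(t)^+$ for every $t$;
- **(b)** for every $t$, the number of patches with $g_o(t)>0$ is at most $\mathbf 1[x(t)<x^0(t)]+\mathbf 1[Z>Z^0]$;
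- **(c)** $\sum_o\pi_o\le26\,\big(c(x,Z)+s|x^0|\big)$.

*Proof.* There are four parts:

1. the effect of the additional compression is isolated in patches of its own;
2. the horizon is divided into blocks according to the weight of the late jobs;
3. the blocks are converted into patches;
4. the three properties and the running time are verified.

The *extension* of a nondecreasing function on an interval $I$ is the profile which equals its first value to the left of $I$ and $\infty$ to the right of $I$. Let $j(t)$ be the number of jobs with $W_j(Z^0)\le x^0(t)$. A pair $(j,t)$ with $d_j\le t$ is outside $L^0$ exactly when $j\le j(t)$.

*First part.* Define the nondecreasing function

$$\zeta(t)=\big(\min\{Z,R_{j(t)}\}-Z^0\big)^+ .$$

For $h=2^r(\eta+1)$, $r\ge0$, let $I_h=\{t:h\le\zeta(t)<2h\}$. Suppose that $m$ of these intervals are nonempty. Their values of $h$ sum to at most $2Z$, and each satisfies $\beta h>s$. Therefore

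$$sm\le2\beta Z.\tag{5}$$

For each nonempty $I_h$, create a patch with $g=h$, with $Z'=Z^0+h$, and with $z$ the extension of $x^0-h$. For $t\in I_h$ it is $R_{j(t)}\ge Z'$, so

$$W_{j(t)}(Z')=W_{j(t)}(Z^0)-h\le z(t).$$

By monotonicity, $W_{j(t)}(Z')\le z(t)$ holds outside $I_h$ as well. Thus $L(z,Z')\subseteq L^0$. These profiles have at most $|x^0|+3m$ pieces altogether. By (5), the total price of these patches is at most $s|x^0|+8\beta Z$.

Now let $x'=x+2h$ on each $I_h$, and $x'=x$ where $\zeta\le\eta$. This is a profile with $|x'|\le|x|+m$, and

$$L(x',Z^1)\setminus L^0\subseteq L(x,Z).\tag{6}$$

To prove (6), take $j\le j(t)$ with $x(t)\ge W_j(Z)$. If $\zeta(t)\le\eta$, then $\min\{Z,R_j\}\le Z^1$, so $W_j(Z^1)\le W_j(Z)\le x'(t)$. If $t\in I_h$, then

$$W_j(Z^1)\le W_j(Z^0)\le W_j(Z)+\zeta(t)\le x'(t).$$

*Second part.* Define the nondecreasing functions

$$D(t)=\sum_{j\le j(t),\ d_j\le t}\alpha_j,\qquad A(w)=\sum_{j:\,W_j(Z^1)\le w}\alpha_j .$$

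Since the due-dates are ordered, both sums run over initial segments of the class. Hence, for every profile $z$,

$$\Phi(z):=\alpha\big(L(z,Z^1)\setminus L^0\big)=\sum_{t\in\mathbb T}\big(D(t)-A(z(t))\big)^+.\tag{7}$$

This is the only use of the ordering. Note also that

$$D(t)>A(w)\quad\Longrightarrow\quad x^0(t)>w,\tag{8}$$

because some $j\le j(t)$ then has $w<W_j(Z^1)\le W_j(Z^0)\le x^0(t)$.

Let $\omega(t)=(D(t)-A(x'(t)))^+$. Starting from $t_0=0$, put $A_i=A(x'(t_i))$, and let $t_{i+1}$ be the first $t\in\mathbb T$ after $t_i$ with

$$2\omega(t)\le(D(t)-A_i)^+ .\tag{9}$$

If there is none, put $t_{i+1}=H$ and stop. The intervals $T_i=[t_i,t_{i+1})$ are called *blocks*. The cost of holding the class at the level $x'(t_i)$ until the end of $T_i$ is

$$Q_i=\sum_{t<t_{i+1}}(D(t)-A_i)^+ .$$

For $t\in T_i$, the definition of the blocks gives $(D(t)-A_i)^+\le2\omega(t)$.

For $i\ge1$ and $t<t_i$, it is

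$$(D(t)-A_i)^+\le\tfrac12(D(t)-A_{i-1})^+ .$$

Indeed, if $D(t)>A_i$, then (9) at $t_i$ reads $D(t_i)\le2A_i-A_{i-1}$, and $D(t)\le D(t_i)$.

Consequently $Q_i\le\frac12Q_{i-1}+2\sum_{t\in T_i}\omega(t)$, with $Q_{-1}=0$. Summing over $i$ and using (6) yields

$$\sum_iQ_i\le4\,\Phi(x')\le4\,\alpha\big(L(x,Z)\big).\tag{10}$$

*Third part.* Partition $\mathbb T$ into $p\le|x^0|+|x'|$ *segments*, each of which is a piece of both $x^0$ and $x'$. A block is *inner* if it lies in one segment, and *outer* otherwise. All patches of this part have $Z'=Z^1$.

The inner blocks of a segment, if there are any, form an interval $I$. Create a patch on $I$ with $g=x^0-x'$ and with $z$ the extension of $x'$. By (7),

$$\Phi(z)\le\sum_{T_i\subseteq I}Q_i .$$

Next consider an outer block $T_i$. Put $w=x'(t_i)$ and $\phi(t)=x^0(t)-w$ for all $t\in\mathbb T$. On $T_i$ it is $\phi\ge x^0-x'$. Partition $\{t\in T_i:\phi(t)>0\}$ into intervals from left to right. The interval $J$ which starts at $a$ is the longer of

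$$J^{(1)}=\{t\in T_i:t\ge a,\ t\text{ is in the segment of }a\},\qquad J^{(2)}=\{t\in T_i:t\ge a,\ \phi(t)<2\phi(a)\},$$

with ties resolved in favour of $J^{(1)}$. Successive starting points lie in different segments, and $\phi$ at least doubles from one to the next.

Create a patch on $J$ in which $z$ is the extension of the constant $w_J=w+\lfloor\phi(a)/2\rfloor$. Take $g=x^0-w_J$ if $J^{(1)}$ was chosen, and the constant $g=x^0(a)-w_J$ otherwise. In both cases $z\le x^0-g$ and $g\ge\phi/4$ on $J$.

The term of index $t$ in $\Phi(z)$ is at most $(D(t)-A_i)^+$. By (8), it vanishes unless $t\le\max J$ and $2\phi(t)>\phi(a)$. For a fixed $t$, at most two intervals of the block meet these conditions. To see this, let $J$ be the first that does, let $a'$ be the next starting point, and let $a''$ be any later one. Then $t<a'$, so $\phi(a'')\ge2\phi(a')\ge2\phi(t)$. The values $\Phi(z)$ of the patches of $T_i$ therefore sum to at most $2Q_i$.

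*Fourth part.* On every block, the patches of the third part supply at least $(x^0-x')^+/4$. Those of the first part supply $(x'-x)/2$. This proves (a).

The patches of the first part have disjoint intervals, and they exist only if $Z>Z^0$. The patches of the third part also have disjoint intervals, and $g(t)>0$ implies $x^0(t)>x'(t)\ge x(t)$. This is immediate for inner blocks and at the first point of an outer block. At any other point of an outer block (9) fails, so $\omega(t)>0$ and (8) applies. This proves (b).

Each segment meets at most two outer blocks. The third part thus creates at most $3p$ patches, each with $|z|\le3$. By (5) and (10), their total price is at most

$$9sp+2\sum_iQ_i\le9s\big(|x^0|+|x|\big)+18\beta Z+8\,\alpha\big(L(x,Z)\big).$$

Adding the price of the first part gives (c).

Finally, $D(t)$ and $A(x'(t))$ have at most $n$ jumps each. On an interval where both are constant, either $\omega=0$ and every point starts a block, or only the first point can start a block. Runs of one-point blocks are stored as single intervals, so the construction takes polynomial time. ∎

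**Lemma 5.** There is an absolute constant $\rho_0$ with the following property. Consider finitely many regions

$$\{(t,\ell)\in I_o\times\{1,2,\dots\}:\ell\le g_o(t)\},$$

where the $I_o$ are intervals and the $g_o$ are affine functions with a common slope. Each region has a class and a weight $\xi_o\in[0,1]$. Let $\mu(p)$ be the total weight of the regions containing a point $p$, and suppose that no class contributes more than $1$ to any $\mu(p)$.

Then a randomized polynomial-time algorithm selects each region with probability at most $\rho_0\xi_o$. For every outcome, each point $p$ lies in selected regions of at least $(\mu(p)-1)/2$ distinct classes.

*Proof.* The algorithm works with copies of the regions. Rank the copies by decreasing intercept of $g_o$, with a fixed rule for ties. Given a set $X$ of copies, list in this order those whose interval contains a given $t$. A nonempty initial segment of such a list is a *cell* of $X$.

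Because the slopes are equal, the copies in $X$ which contain a given point form a cell, if there are any. The list changes only at endpoints of intervals, so $X$ has at most $2|X|$ cells of each size.

Let $M_0$ be a sufficiently large constant power of two, such that in particular $\sum M^{-1/4}\le1/8$ over the powers of two $M>M_0$.

Given such an $M$, put $\varepsilon=M^{-1/4}$ and assign independent uniform signs $\pm1$ to the copies. A cell of size $d\ge M^{3/4}$ is *bad* if, after the copies of some set of at most $d/M^{3/4}$ classes are removed, the remaining signs have a sum of absolute value greater than $\varepsilon d$. Smaller cells are never bad. Badness is tested by sorting the sums of the signs of the individual classes.

By Hoeffding's inequality [13] and a union bound over the sets of classes, a cell of size $d\ge M^{3/4}$ is bad with probability at most

$$(eM^{3/4})^{d/M^{3/4}}\cdot2e^{-d/(2\sqrt M)}\le2e^{-d/(4\sqrt M)}\le2e^{-d^{1/3}/4}\le d^{-5},$$

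provided that $M_0$ is large enough.

For a copy in $X$, add the numbers $d^{-5}$ over the cells of size $d\ge M^{3/4}$ which contain it. The average of this quantity over $X$ is at most

$$\sum_{d\ge M^{3/4}}2d\cdot d^{-5}\le M^{-2},$$

again for $M_0$ large. Put last a copy for which the quantity is smallest, and arrange the other copies recursively in the same way. This order does not depend on the signs.

A copy is *forced* if it lies in a bad cell of the set formed by itself and its predecessors. Each copy is forced with probability at most $M^{-2}$.

**Algorithm 1.**

1. Let $M_1$ be the least power of two which is at least $M_0$ and at least eight times the number of regions. Form a pool with $\lfloor M_1\xi_o\rfloor$ copies of each region, and set $M=M_1$.
2. While $M>M_0$, arrange the pool as above and draw new signs. Select the regions of the forced copies. Keep in the pool only the unforced copies with sign $+1$, and halve $M$.
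3. Select the regions of all remaining copies.

A copy is still in the pool at parameter $M$ with probability at most $M/M_1$. It therefore causes a selection with probability at most

$$\frac{M_0}{M_1}+\sum_{M>M_0}\frac M{M_1}\,M^{-2}\le\frac{M_0+1}{M_1}.$$

Thus $\rho_0=M_0+1$ is suitable.

For the covering property, fix an outcome and a point $p$ with $\mu=\mu(p)\ge1$; the claim is trivial for other points. Let $G$ be the set of classes of the selected regions containing $p$, and suppose that $|G|\le\mu/2$.

Let $MU$ be the number of copies in the pool which contain $p$. Let $MV$ be the number of those whose class is outside $G$. The latter copies are never forced. Initially $U\le\mu$ and $V\ge\mu/2-1/8\ge3\mu/8$.

Consider a round which starts with $U\le2\mu$ and $V\ge\mu/8$. Take the last unforced copy containing $p$. Let $S$ consist of this copy and its predecessors which contain $p$. Then $S$ is a cell of the corresponding prefix, it is not bad, and it includes every unforced copy containing $p$. Its size satisfies

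$$\mu M^{3/4}\le\mu M/8\le|S|\le2\mu M .$$

In particular, $|S|\ge M^{3/4}$ and $|G|\le|S|/M^{3/4}$. The sum of the signs in $S$ thus has absolute value at most $2\varepsilon\mu M$, and so does the sum over the copies of $S$ with class outside $G$. Hence the round increases $U$ by at most $2\varepsilon\mu$ and decreases $V$ by at most $2\varepsilon\mu$.

Since the values of $\varepsilon$ sum to at most $1/8$, the bounds $U\le2\mu$ and $V\ge\mu/8$ persist. Step 3 then selects a region which contains $p$ and has a class outside $G$. This contradiction shows that $|G|>\mu/2$. ∎

## 4 Example

Let $H=20$, and consider a class with three jobs of fixed length $4$, due-dates $4,8,16$, and unitary tardiness costs equal to $1$. Let $x^0$ serve the class during $[0,8]$ and $[12,16]$. Let $x$ serve it during $[8,20]$, with total tardiness $20$. No compression is possible, so $x'=x$.

Rule (9) gives the blocks

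$$\{0\},\quad\{1\},\quad\{2\},\quad[3,11],\quad[12,15],\quad[16,19],$$

with $Q_i=0,0,0,12,8,4$. With the segments $[0,7]$, $[8,11]$, $[12,15]$ and $[16,19]$, only the block $[3,11]$ is outer. Lemma 4 produces the following patches.

| $I$ | $z$ on $I$ | $g$ | $x^0-x$ | $\Phi(z)$ |
|---|---|---|---|---|
| $[0,2]$ | $0$ | $t$ | $t$ | $0$ |
| $[3,7]$ | $1$ | $t-1$ | $t$ | $4$ |
| $[8,11]$ | $4$ | $4$ | $16-t$ | $4$ |
| $[12,15]$ | $t-8$ | $4$ | $4$ | $8$ |
| $[16,19]$ | $t-8$ | $20-t$ | $20-t$ | $4$ |

The third patch is held at level $4$, although $x(8)=0$. It gives up part of the freed machine time and, in exchange, does not pay again for the tardiness of the first job.

## 5 Application to the single machine scheduling

**Theorem 1.** There are an absolute constant $\rho$ and a randomized algorithm which, for every ordered instance of definition 1, returns a schedule of cost at most $\rho\,\mathrm{OPT}$. Its expected running time is polynomial in the input length.

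**Algorithm 2.**

1. Compute $B$, the random plans and their bases by lemma 3.
2. Apply lemma 4 to every plan in the support of every class. If a plan has probability $q$, give each of its patches the weight $\xi_o=q/(2\theta)$. Discard the patches whose $g$ is nowhere positive.
3. Apply lemma 5 separately to the patches of slope $-1$, $0$ and $1$.
4. Let $\mathcal F_k$ consist of $(x_k^0,Z_k^1)$ and the plans of the selected patches of class $k$. Construct the schedule of lemma 1.

*Proof of theorem 1.* By lemma 2 and property (b), each class has weight at most $(\theta+\theta/4)/(2\theta)\le1$ at every point. In particular every $\xi_o\le1$, and lemma 5 applies.

Condition (1) is verified first. It is clear when $\Delta(t)\le0$, so let $\Delta=\Delta(t)>0$. Denote by $\mu_\ell$ the total weight of the patches with $g_o(t)\ge\ell$. By property (a) and inequality (3),

$$\sum_{\ell=1}^{\Delta}\mu_\ell=\sum_o\xi_o\min\{\Delta,g_o(t)^+\}\ge\frac1{8\theta}\sum_k\mathbb E\min\{\Delta,(x_k^0(t)-x_k(t))^+\}\ge9\Delta .$$

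One of the three slopes carries at least a third of $\mu_\ell$. By lemma 5, at least $\mu_\ell/6-1/2$ distinct classes have a selected patch with $g_o(t)\ge\ell$. Each of these classes satisfies $x_k^0(t)-\bar x_k(t)\ge\ell$. Summing over $\ell$ gives

$$\sum_k\big(x_k^0(t)-\bar x_k(t)\big)\ge\sum_{\ell=1}^{\Delta}\Big(\frac{\mu_\ell}6-\frac12\Big)\ge\Delta ,$$

which is (1).

In the bound of lemma 1, one class contributes at most

$$s+\beta\eta+c(x^0,Z^0)+\sum_{o\text{ selected}}\pi_o\le3\,c(x^0,Z^0)+\sum_{o\text{ selected}}\pi_o .$$

By lemma 5 and property (c), the expectation of the last sum is at most

$$\frac{26\rho_0}{2\theta}\big(\mathbb E\,c(x,Z)+s|x^0|\big).$$

Lemmas 2 and 3 now bound the expected cost of the schedule by $\rho_1B$, for an absolute constant $\rho_1$.

Repeat steps 3 and 4 until the cost is at most $2\rho_1B$. By Markov's inequality, the expected number of trials is at most two. The theorem follows with $\rho=6\rho_1$. ∎

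As in [10], a *state* consists of the number of completed jobs of each class, the class of the last job, and the current time. The optimal cost-to-go $J^\circ$ is the least cost of the remaining jobs when no further perturbation occurs.

**Corollary 1.** Suppose that the due-dates are ordered and that the very first job needs no setup. Suppose also that a change from class $h$ to class $k\ne h$ takes no time and has a cost in $[s_k,\kappa s_k]$, for some $\kappa\ge1$. In any state with rational current time, a schedule of the remaining jobs with cost at most $2\kappa\rho\,J^\circ$ can be computed in expected polynomial time.

*Proof.* Replacing each setup cost by $s_k$ loses a factor of at most $\kappa$. At time $t$, replace each due-date $d$ by $(d-t)^+$ and rescale the data to integers. This preserves the ordering and subtracts the same nonnegative amount from the cost of every schedule, so it suffices to approximate the new instance.

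The only remaining difference from definition 1 is that the first batch may be free of setup cost. Consider an optimal continuation. If its first batch is not free, or if the class of that batch has another batch, then charging all batches at most doubles the cost. In this case theorem 1 suffices.

Otherwise, some class $h$ is completed in the first batch. Round its total compression up to $Z\in\mathcal Z$, and execute it with the lengths given by $W_j(Z)$. This at most doubles its cost and delays no job. Apply theorem 1 to the other classes, starting at the end of this batch.

There are polynomially many choices of $h$ and $Z$. Return the cheapest of all the candidates. ∎

Corollary 1 defines a closed-loop strategy. At each decision instant, compute this schedule, compare it with the unexecuted part of the previous one, and follow the cheaper of the two. Whatever perturbations led to a state, the cost incurred from that state in the absence of further perturbations is at most $2\kappa\rho\,J^\circ$.

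## 6 Application to the single machine scheduling – Limits of approximability

Both reductions below use fixed, job-dependent processing times. They also use *strict deadlines*. These are due-dates whose unitary tardiness cost exceeds the cost of a known schedule which meets all of them. Since all lengths are integers, a schedule which misses a strict deadline can be replaced by the known one.

**Theorem 2.** The problem of definition 1 is APX-hard on ordered instances, even with unit setup costs and without compression.

*Proof.* Minimum vertex cover in cubic graphs is APX-hard [2]. Take a cubic graph with $n$ vertices, and order its edges.

Each vertex gives a class with jobs $J_0,\dots,J_5$. For $1\le i\le5$, *gap* $i$ lies between $J_{i-1}$ and $J_i$. Assign gaps $1$, $3$ and $5$ to the three incident edges, in order. Label all gaps with $1,\dots,m$, where $m=7n/2$, so that labels increase within each class and two gaps share a label exactly when they belong to the same edge. Such a labelling is obtained by listing the edges in order and inserting each gap $2$ or $4$ after the edge of the preceding gap.

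Let $b=6n+1$. Job $J_0$ has length $1$, and $J_i$ has length $b^e$, where $e$ is the label of gap $i$. Let $V$ be the total length of these jobs, and put $F=V+2b^m$. Add $m$ *fillers* of length $F$, each in a class of its own. The strict deadlines are

- $eF+2b^e-1$ for filler $e$;
- $(e-1)F+V$ for $J_{i-1}$, where $e$ is the label of gap $i$;
- $mF+V$ for $J_5$.

The instance is ordered. Its deadlines are equivalent to three conditions:

1. the fillers run in the order $1,\dots,m$;
2. $J_{i-1}$ precedes filler $e$ whenever gap $i$ has label $e$;
3. the non-filler jobs before filler $e$ have total length less than $2b^e$.

Call a gap *closed* if its two jobs are in one batch, and *open* otherwise. If gap $i$ is closed and has label $e$, then $J_i$ also precedes filler $e$. Condition 3 therefore forbids two consecutive closed gaps in a class, and two closed gaps with the same label.

Conversely, choose open gaps which respect these two restrictions, and split the classes at them. Each part has one or two jobs. Put the part starting with $J_{i-1}$ in the slot just before filler $e$, where $e$ is the label of gap $i$. Put any part consisting of $J_5$ alone at the end. The non-filler jobs before filler $e$ include at most one of length $b^e$, and all the others have length at most $b^{e-1}$. Their total length is less than $2b^e$, so all deadlines are met.

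Every class needs at least two open gaps, and $\{2,4\}$ is the only admissible pair. The classes with at least three open gaps therefore form a vertex cover. Conversely, given a vertex cover, open $\{1,3,5\}$ in its classes and $\{2,4\}$ in the others.

If $v$ is the minimum size of a vertex cover, then $\mathrm{OPT}=m+3n+v$. A schedule of cost $\mathrm{OPT}+r$ yields a cover of size at most $v+r$. Since $v\ge n/2$, it is $\mathrm{OPT}\le14v$, and the claim follows. ∎

**Theorem 3.** Let $\Lambda$ be the input length. For instances of definition 1 which need not be ordered, a ratio $O(\log\Lambda)$ is achievable in expected polynomial time. For some $c>0$, achieving the ratio $c\log\Lambda$ is NP-hard, even without setup costs and without compression.

*Proof.* The upper and the lower bound are proven in turn.

*First part.* Apply lemma 3. In one *round*, draw $72$ independent plans from the distribution of each class. Fix $t$ with $\Delta=\Delta(t)>0$. Let $Y_k$ be the largest value of $\min\{\Delta,(x_k^0(t)-x_k(t))^+\}$ among the draws for class $k$.

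By lemma 2, $q=\Pr[x_k^0(t)-x_k(t)\ge\ell]$ is less than $1/72$ for every $\ell\ge1$. Hence $1-(1-q)^{72}\ge36q$. By (3), the sum $\sum_kY_k$ has mean $\bar Y\ge36\Delta$. Its variance is at most $\Delta\bar Y$, because the $Y_k$ are independent and lie in $[0,\Delta]$. By Chebyshev's inequality, $\sum_kY_k<\Delta$ has probability less than $1/2$.

The horizon splits into $\Lambda^{O(1)}$ intervals on which all bases and all profiles in the supports are affine and keep the same pointwise order. It suffices to ensure (1) at the endpoints of these intervals. The bases, combined with the draws of $O(\log\Lambda)$ rounds, do so with probability at least $3/4$.

The bound of lemma 1 has expectation $O(\log\Lambda)\,B$. Repeat until (1) holds and this bound is at most four times its estimate.

*Second part.* For some $c'>0$, set cover with $m$ elements and $m^{O(1)}$ sets is NP-hard to approximate within $c'\log m$ [16]. Let the sets be $S_1,\dots,S_K$, with union $\{1,\dots,m\}$, and put $b=Km+K+1$.

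Class $k$ contains a job of length $b^{m-e+1}$ for each $e\in S_k$, in increasing order of $e$. These are followed by a *final job* of length $1$, with due-date $0$ and unitary tardiness cost $1$. Let $V$ be the total length of all these jobs. Add a filler of length $F=KV$ in a separate class, so that $H=F+V$.

Put $t_e=H-b^{m-e+1}$ for $e\le m$, and $t_{m+1}=H$. The filler has strict deadline $t_1$, and the jobs of element $e$ have strict deadline $t_{e+1}$.

In a schedule which meets the strict deadlines, the jobs ending after $t_e$ have total length at least $b^{m-e+1}$. They include neither the filler nor a job of an earlier element. The final jobs and the jobs of later elements together have length less than $b^{m-e+1}$. Hence some job of element $e$ ends after $t_e\ge F$. The classes whose final job ends after $F$ thus form a cover, of size at most the cost divided by $F$.

Conversely, take a cover of size $r$. Execute first the classes outside it and then the filler. Continue with the remaining jobs in increasing order of element, and end with the remaining final jobs. Every element has a job after the filler, so all strict deadlines are met. The cost is at most $KV+rH\le3rF$.

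A ratio $\gamma$ for the scheduling problem therefore gives a ratio $3\gamma$ for set cover. Since $\Lambda=m^{O(1)}$, the theorem follows. ∎
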